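# Optimality of Non-iterative Online Bayesian Recovery of Temporally Correlated Sparse Vectors from Gaussian Measurements Under Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately temporally correlated sparse vectors can be recovered by an online algorithm with limited memory. The measurement rows are independent Gaussian vectors, each row is read once, and the noise is Gaussian with a fixed positive variance. Suppose that the signal has nearly unit energy and changes little over $L$ consecutive scalar measurements. For every such signal law and in every dimension, we prove that no online algorithm with $o(L^2)$ bits of memory has an asymptotically smaller time-averaged mean square error than a non-iterative Bayesian algorithm that keeps one vector and one scalar per block of data. The competitor may use unlimited computation. When the $N$ coordinates are i.i.d. sub-Gaussian, piecewise mean-square continuous processes and the number of measurements is proportional to $N$, we find the exact minimum estimation and support errors under $o(N^2)$ bits, at every time and smoothing lag. A bank of scalar filters approaches these limits with $O(N\log N)$ bits. For the autoregressive model, we obtain closed forms for the steady-state error, the unit correlation case, and the time needed to acquire a very sparse support. The exponent two in the memory bound is sharp.**

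***Index Terms*—Sparse signal recovery, online algorithms, memory constraints, Kalman filter, multiple measurement vectors.**

## I. Introduction

Channel tracking, radar and dynamic imaging produce sequences of sparse vectors that change gradually and are observed through a few linear measurements. An offline algorithm stores the measurements and the measurement matrices, and iterates over them. An online algorithm must decide what to keep as the data arrive. Many online algorithms are available; see [2], [3].

Joseph and Murthy [1] proposed a non-iterative Bayesian algorithm for jointly sparse vectors with first-order autoregressive (AR) amplitudes, with the aim of approaching offline accuracy at a lower cost in memory and computation. They analyze the uncorrelated case, and leave open both the effect of the correlation coefficient and the case of unit correlation. Their algorithm still propagates $N\times N$ covariance matrices, where $N$ is the signal length. This raises a more basic question. *What is the best accuracy attainable with less than quadratic memory, and does a non-iterative Bayesian update attain it?*

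Two lines of work bear on this question. The first studies particular algorithms. Bayesian updates with a simplified posterior appear in [4]. For a static sparse vector, their learning curves were computed by methods of statistical physics in [5], [6]. Our algorithm belongs to this family, and we do not claim its form as new. Optimality of Bayesian message passing is known within the class of first-order methods [7]. These results do not constrain a general algorithm with the same memory.

The second line proves lower bounds for all algorithms with bounded memory. Sparse regression with sublinear memory is treated in [8]. Building on [9], the authors of [10] showed that subquadratic memory slows down high-precision linear regression. The order $N\log(1/\epsilon)$ of the sample size needed for accuracy $\epsilon$ was recently established for a uniformly distributed unit vector and noiseless data [11], [12]. Bounds for planted detection problems appear in [13], [14]. These results concern specific static priors and give orders of growth. To our knowledge, they identify neither the optimal error nor an algorithm that attains it.

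We answer the question for independent Gaussian measurement rows and a fixed positive noise variance. Our contributions are the following.

- *Information rate:* If the current prediction error is $\mathcal E$ and the noise variance is $\sigma^2$, a measurement can carry $\frac12\log(1+\mathcal E/\sigma^2)$ nats. We show that subquadratic memory retains asymptotically at most $\frac12\mathcal E/(\sigma^2+\mathcal E)$ of them (Proposition 1).
- *Optimality for every prior:* For slowly varying signals of nearly unit energy, a non-iterative Bayesian algorithm retains this amount. It follows that no competitor with subquadratic memory has an asymptotically smaller time-averaged error (Theorem 1).
- *Exact limits:* For i.i.d. coordinate processes and $O(N)$ measurements, the optimal filtering, smoothing and support errors are those of one scalar Gaussian channel (Theorem 2).
- *Effect of correlation:* For the AR model, we give the optimal error at unit correlation and in the steady state. For very sparse vectors, we show that correlation strictly shortens the time needed to find the support (Section V).

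The proofs use two known devices. Bounding the information in a finite memory through posterior replicas appears in [12]. Controlling a posterior covariance through a weak Gaussian side channel appears in [17], [18]. What is new is the sharp rate for an arbitrary prior, and the comparison that turns this rate into an optimality theorem. The rate itself has the form met in sparse superposition codes with equal powers [19].

*Notation:* The $j$th entry of $x$ is $x[j]$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $\mathrm{KL}$ for relative entropy and $\mathrm{mmse}(V|F)=\mathbb E\|V-\mathbb E[V|F]\|^2$. Logarithms are natural, and $a\ll b$ means $a/b\to0$. Unless stated otherwise, the positive constants $c,C$ depend only on $\sigma$.

## II. Problem Setup and Background

We list the scalar measurements in their order of arrival:
$$y_i=a_i^{\mathsf T}x_i+w_i,\qquad i=1,\dots,K. \tag{1}$$
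The rows $a_i\sim\mathcal N(0,I_N)$ and the noises $w_i\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed, are independent of each other and of the signal $\mathbf X=(x_1,\dots,x_K)$. The law of $\mathbf X$ is known.

In the multiple measurement vector model, each vector is measured by $m$ consecutive rows. Our main example is the *sparse AR model*
$$x_i[j]=s^{-1/2}\beta_j\,\xi_j[\lceil i/m\rceil]. \tag{2}$$
Here the $\beta_j$ are Bernoulli$(s/N)$, the $\xi_j$ are stationary Gaussian AR(1) sequences with zero mean, unit variance and coefficient $\rho\in[0,1]$, and all of these are independent. The common support is $S=\{j:\beta_j=1\}$.

### A. Estimation Objectives

An *$M$-bit online algorithm* has states
$$W_i=\phi_i(W_{i-1},a_i,y_i)\in\{0,1\}^M .$$
Its estimates at time $i$ are functions of $W_i$. The maps are arbitrary measurable functions and may depend on the prior. Past rows cannot be read again or regenerated. Randomized algorithms are covered by conditioning on the seed.

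To measure temporal correlation, divide time into *segments* of $L$ measurements. For each segment, let $\bar x$ be the average of its vectors and let $\theta=\bar x/\|\bar x\|$, with a fixed unit vector used if $\bar x=0$. Writing $\theta(i)$ for the vector of the segment containing $i$, define
$$\delta^2=\frac1K\sum_{i=1}^K\mathbb E\|x_i-\theta(i)\|^2 . \tag{3}$$
The triangle inequality gives
$$\|x_i-\theta(i)\|\le2\|x_i-\bar x\|+\big|\|x_i\|-1\big|. \tag{4}$$
Thus, $\delta$ is small if the energy is close to one and the signal varies little within most segments.

### B. Information-Theoretic Tools

We use Pinsker's inequality and the variational inequality
$$\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f. \tag{5}$$
We also use the following identities [15], [16]. Let $\theta$ and $V$ have finite fourth moments, and let $O_\lambda=\sqrt\lambda\,\theta+g$, where $g$ is standard Gaussian and independent of $(\theta,V,F)$. Then
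$$\frac{d}{d\lambda}I(\theta;O_\lambda|F)=\tfrac12\mathrm{mmse}(\theta|F,O_\lambda), \tag{6}$$
$$\frac{d}{d\lambda}\mathrm{mmse}(V|F,O_\lambda)=-\mathbb E\|\mathrm{Cov}(V,\theta|F,O_\lambda)\|_F^2 . \tag{7}$$

## III. Online Algorithm Development

Divide each segment into *blocks* of $n$ measurements, where $n$ divides $L$ and $L$ divides $K$. There are $B=K/n$ blocks. Let $D_b=(A_b,\mathbf y_b)$ be the data of block $b$, and let $\theta_b$ be the unit vector of its segment.

Given a prediction $p_b$ with $\|p_b\|\le1$, the algorithm computes
$$\mathbf r_b=\mathbf y_b-A_bp_b,\qquad z_b=p_b+\tfrac1nA_b^{\mathsf T}\mathbf r_b,\qquad \hat v_b=\tfrac1n\|\mathbf r_b\|^2 . \tag{8}$$
It keeps only $U_b=(z_b,\hat v_b)$. These quantities are accumulated one row at a time, so $A_b$ is never stored. The vector $z_b$ behaves like a direct observation of the signal in white Gaussian noise of variance $\hat v_b/n$ (Lemma 2).

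### A. Implementation of the Algorithm

*1) General Scheme:* For an arbitrary prior, set
$$p_b=\mathbb E[\theta_b|U_1,\dots,U_{b-1}], \tag{9}$$
and output $\hat x_i=p_b$ during block $b$.

*2) Separable Scheme:* This scheme applies under the following assumption.

**(A)** We have $x_i[j]=N^{-1/2}X_j(\tau_i)$, where $\tau_i-i/N\to0$ uniformly for $i=O(N)$. The pairs $(V_j,X_j)$ are i.i.d. copies of a pair $(V,X)$ whose law does not depend on $N$. The measurable process $X$ satisfies $\mathbb EX(\tau)^2=1$ and $\sup_\tau\mathbb Ee^{c_0X(\tau)^2}<\infty$ for some $c_0>0$. It is mean-square continuous except at finitely many points in each bounded interval.

The variable $V$ is the quantity to be estimated. It may be a past, present or future value of $X$, a support indicator, or a hyperparameter.

Model (2) with fixed $s/N$ satisfies (A) in three regimes: when $\rho$ is fixed and $m/N$ has a positive limit; when $m=o(N)$ and $\rho=e^{-am/N}$ for a fixed $a>0$; and when $\rho=1$. Assumption (A) also permits changing supports, and variances and correlation coefficients that differ randomly across coordinates.

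For a horizon of $TN$ measurements, let $h=T/B$ and $I_b=((b-1)h,bh]$. Let $\bar X_b$ be the average of $X$ over $I_b$. With independent standard Gaussian variables $G_b$, define recursively
$$f_b(Z_{<b})=\mathbb E[\bar X_b|Z_{<b}],\qquad \mathcal E_b=\frac1h\int_{I_b}\mathbb E\big(X(\tau)-f_b(Z_{<b})\big)^2d\tau,$$
$$Z_b=\bar X_b+\sqrt{(\sigma^2+\mathcal E_b)/h}\;G_b . \tag{10}$$
The separable scheme sets $p_b[j]=N^{-1/2}f_b(\sqrt Nz_{<b}[j])$, and rescales $p_b$ to unit norm if it is longer. It estimates $V_j$ by applying a scalar decision rule to $\sqrt Nz_{\le B}[j]$.

For model (2), $f_b$ is computed by a Kalman filter and a likelihood ratio. For example, suppose each block lies within one measurement vector. Start from $\hat\xi_j=0$, $P=1$ and $\ell_j=\log\frac{s}{N-s}$. With $o_j=\sqrt s\,z_b[j]$ and $R=s(\sigma^2+\mathcal E_b)/(Nh)$, update
$$\ell_j\leftarrow\ell_j+\tfrac12\Big[\tfrac{o_j^2}{R}-\tfrac{(o_j-\hat\xi_j)^2}{P+R}-\log\big(1+\tfrac PR\big)\Big],$$
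$$\hat\xi_j\leftarrow\hat\xi_j+\tfrac{P}{P+R}(o_j-\hat\xi_j),\qquad P\leftarrow\tfrac{PR}{P+R}.$$
When a new vector begins, set $\hat\xi_j\leftarrow\rho\hat\xi_j$ and $P\leftarrow\rho^2P+1-\rho^2$. Before rescaling, the prediction is $s^{-1/2}\hat\xi_j/(1+e^{-\ell_j})$.

### B. Complexity Analysis

Step (8) takes $O(N)$ operations per measurement and keeps $N+1$ numbers per block. The conditional mean (9) can be expensive for a general prior. For model (2), the entire separable scheme uses $O(N)$ operations per measurement and $O(N)$ stored numbers. The corresponding costs of the Kalman-based schemes in [1] are at least of order $N^2$.

## IV. Optimality Analysis

Assume $\delta\le1$, and define
$$\psi(u)=\frac{u}{\sigma^2+u},\qquad \epsilon=\delta+\frac M{n^2}+n^{-1/4}+\Big(\frac nL\Big)^{1/3}.$$
Note that $\epsilon\to0$ if $\delta\to0$ and $1+\sqrt M\ll n\ll L$.

We run (8) and an arbitrary $M$-bit online algorithm on the same data. Their joint history is $\mathcal H_b=(U_1,W_n,\dots,U_b,W_{bn})$. The first proposition limits what they can learn together.

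**Proposition 1.** *Let $p_b$ be any function of $\mathcal H_{b-1}$ with $\|p_b\|\le1$, and let*
$$R_b=\mathbb E\|\theta_b-p_b\|^2-\mathrm{mmse}(\theta_b|\mathcal H_{b-1},D_b)\ge0 .$$
*Then*
$$\frac1KI(\mathbf X;\mathcal H_B)+\frac cB\sum_bR_b\le\frac1{2B}\sum_b\mathbb E\psi(\|\theta_b-p_b\|^2)+C\epsilon .$$

*Proof:* See Appendix A. ■

The next proposition shows that the general scheme reaches this limit by itself.

**Proposition 2.** *With the predictions (9),*
$$\frac1KI(\mathbf X;U_1,\dots,U_B)\ge\frac1{2B}\sum_b\mathbb E\psi(\|\theta_b-p_b\|^2)-C\epsilon .$$

*Proof:* See Appendix B. ■

**Theorem 1.** *Consider model (1) with any signal law for which $\delta\le1$. Let $\hat x_i$ be the estimates of the general scheme, and let $\tilde x_i$ be those of any $M$-bit online algorithm. Then*
$$\frac1K\sum_{i=1}^K\Big(\mathbb E\|x_i-\hat x_i\|^2-\mathbb E\|x_i-\tilde x_i\|^2\Big)_+\le C\epsilon, \tag{11}$$
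$$I(\mathbf X;W_n,W_{2n},\dots,W_K\,|\,U_1,\dots,U_B)\le C\epsilon K. \tag{12}$$

*Proof:* Subtract Proposition 2 from Proposition 1. The chain rule gives (12) and $B^{-1}\sum_bR_b\le C\epsilon$.

Let $i$ lie in block $b$, and let $d_i^2=\mathbb E\|x_i-\theta_b\|^2$. The estimate $\tilde x_i$ is a function of $(\mathcal H_{b-1},D_b)$. The triangle inequality in mean square therefore gives
$$\mathbb E\|x_i-\tilde x_i\|^2\ge\mathrm{mmse}(\theta_b|\mathcal H_{b-1},D_b)-2d_i,$$
$$\mathbb E\|x_i-p_b\|^2\le\mathbb E\|\theta_b-p_b\|^2+4d_i+d_i^2 .$$
Hence, the $i$th term of (11) is at most $R_b+6d_i+d_i^2$. Averaging proves (11). ■

We note three features of Theorem 1.

- The constant does not depend on the dimension, the horizon or the prior. The support may be structured or time-varying, and the amplitudes need not be Gaussian or Markov.
- Because of the positive part in (11), a competitor cannot gain over a fixed fraction of the time by sacrificing accuracy at other times.
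- The proof allows the competitor to read a whole block at once and to keep all its earlier end-of-block states. In particular, it may iterate freely over each measurement vector when $m$ divides $n$.

**Corollary 1.** *In model (2), let $s\to\infty$ and $L_0=\min\{K,m/(1-\rho)\}\to\infty$. If $M=o(L_0^2)$, then $n$ and $L$ can be chosen so that the left side of (11) tends to zero, uniformly over $M$-bit online algorithms.*

*Proof:* We have $\mathbb E(\|x_i\|^2-1)^2\le3/s$. If $t$ changes of vector separate $i$ and $i'$, then $\mathbb E\|x_i-x_{i'}\|^2\le2(1-\rho)t$. By (4), $\delta^2\le C((1-\rho)L/m+1/s)$. Choose $1+\sqrt M\ll n\ll L\ll L_0$. On a final incomplete segment, the zero estimate contributes only $O(L/K)$. ■

We now compute the optimal error under (A). Let $\mathsf B$ be an independent Brownian motion, and consider the scalar channel
$$dY(\tau)=\frac{X(\tau)}{\sqrt{\sigma^2+\mathcal E(\tau)}}\,d\tau+d\mathsf B(\tau),\qquad \mathcal E(\tau)=\mathrm{mmse}\big(X(\tau)\,|\,Y_{[0,\tau]}\big). \tag{13}$$
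We use either the squared loss, with $\mathbb EV^2<\infty$, or the zero-one loss, with $V$ binary. Let $\mathcal R(T)$ be the Bayes risk of estimating $V$ from $Y_{[0,T]}$. The risk of an algorithm is its expected loss in estimating $V_j$, averaged over $j$.

**Theorem 2.** *Under (A), equation (13) has a unique solution $\mathcal E$. Fix $T>0$, and let $N\to\infty$ with $K=\lfloor TN\rfloor$.*

*(a) Every online algorithm with $M=o(N^2)$ bits has risk at least $\mathcal R(T)-o(1)$ after $K$ measurements.*

*(b) For each $\epsilon_0>0$, the separable scheme with a suitable fixed number of blocks uses $O(N\log N)$ bits and has risk at most $\mathcal R(T)+\epsilon_0+o(1)$.*

*Proof:* See Appendix C. ■

The choice $V=X(T-\Delta)$ gives the optimal mean square error at a lag of $\Delta N$ measurements. The choice $V=\beta$ gives the optimal support error rate. Neither limit improves when the memory grows from nearly linear to $o(N^2)$.

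## V. Effect of the Temporal Correlation

We specialize to model (2). The proofs are in Appendix D.

### A. Unit Correlation

**Corollary 2.** *Let $\rho=1$ and let $s/N$ be fixed. Let $\mathsf I(\gamma)$ and $\mathsf m(\gamma)$ be the mutual information and the minimum mean square error of the channel $\sqrt\gamma X+G$, where $X=\sqrt{N/s}\,\beta\xi$ and $G$ is standard Gaussian. The optimal error in Theorem 2 is $\mathcal E(T)=\mathsf m(\gamma)$, where*
$$\sigma^2\gamma+2\,\mathsf I(\gamma)=T. \tag{14}$$
*For every $T>0$, an algorithm with $O(N^2\log N)$ bits has a strictly smaller limiting error.*

Learning curves of this kind were derived for particular algorithms in [5], [6]. The corollary shows that (14) is a limit for all algorithms with subquadratic memory. It also shows that none of them matches offline processing, and that the exponent two in Theorems 1 and 2 cannot be raised.

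### B. Highly Correlated Vectors

**Corollary 3.** *Let $s/N$ be fixed, $m=o(N)$, and $\rho=e^{-am/N}$ with $a>0$ fixed. Put $\nu=2as/N=\lim(1-\rho^2)s/m$. As $T\to\infty$, the optimal error $\mathcal E(T)$ converges to the root in $(0,1)$ of*
$$\mathcal E^2=\nu(1-\mathcal E)(\sigma^2+\mathcal E). \tag{15}$$

Thus, the steady-state error depends on $\rho$, $s$ and $m$ only through $\nu$. The result includes $m=1$.

### C. Very Sparse Vectors

Proposition 1 does not depend on the dimension, so it also applies when $s=o(N)$.

**Theorem 3.** *In model (2), fix $\rho\in[0,1)$. Let $s=N^{\vartheta+o(1)}$ with $0<\vartheta<1$, and let $m/s\to\alpha\in(0,\infty)$. Suppose that $k$ vectors are measured, with $k/\log(N/s)\to\kappa\in(0,\infty)$. Define*
$$\gamma=\frac{\alpha}{1+\sigma^2},\qquad J(\rho)=\tfrac12(\gamma-\log\omega),$$
*where $\omega$ is the larger root of $\omega+\rho^2/\omega=1+\rho^2+\gamma(1-\rho^2)$.*

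*(a) If $\kappa J(\rho)<1$, every online algorithm with $o(s^2)$ bits whose output satisfies $\mathbb E|\hat S|=O(s)$ has $\mathbb E|\hat S\cap S|=o(s)$.*

*(b) If $\kappa J(\rho)>1$, a non-iterative algorithm storing $O(N)$ numbers has $\mathbb E|\hat S\triangle S|=o(s)$.*

*The function $J$ increases strictly from $\frac12(\gamma-\log(1+\gamma))$ at $\rho=0$ to $\gamma/2$ as $\rho\to1$.*

For independent vectors and $m<s/2$, the order $(s/m)^2\log N$ of the number of vectors needed for exact support recovery was found in [21]. The expansion $J(0)\approx\gamma^2/4$ agrees with that order. For small $\gamma$, strong correlation shortens the acquisition time by a factor of about $2/\gamma$.

## VI. Conclusions

For Gaussian measurements and slowly varying signals of nearly unit energy, one Bayesian update per block is asymptotically at least as accurate, on average over time, as any online algorithm with subquadratic memory. For i.i.d. coordinate processes, this reduces the design of an optimal online algorithm to a scalar filtering problem. The results require a known prior, fresh Gaussian rows and positive noise. Structured measurement matrices, and the exact tradeoff when the memory is proportional to $N^2$, remain open.

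## Appendix A: Proof of Proposition 1

Let $\delta_b^2$ be the average of $\mathbb E\|x_i-\theta_b\|^2$ over block $b$, and put
$$\epsilon_b=\delta_b+\delta_b^2+M/n^2+n^{-1/4}+(n/L)^{1/3}.$$
The average of $\epsilon_b$ over the blocks is at most $2\epsilon$. We first record the effect of a weak side channel, in the manner of [17], [18].

**Lemma 1.** *Let $\theta$ be a random unit vector, and let $F_0,D$ be random elements. Let $O=(\lambda,\sqrt\lambda\,\theta+g)$, where $\lambda$ is uniform on $[0,\Lambda]$ and $g$ is standard Gaussian, independent of each other and of $(\theta,F_0,D)$. Then*
$$\mathbb E\|\mathrm{Cov}(\theta|F_0,O)\|_F^2\le1/\Lambda,$$
$$\mathbb E\big\|\mathbb E[\theta|F_0,D,O]-\mathbb E[\theta|F_0,O]\big\|^2\le2I(\theta;D|F_0)/\Lambda .$$

*Proof:* Integrating (7) with $V=\theta$ gives the first bound. The left side of the second equals $\mathrm{mmse}(\theta|F_0,O)-\mathrm{mmse}(\theta|F_0,D,O)$. By (6), this is
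$$\frac2\Lambda\big[I(\theta;O_\Lambda|F_0)-I(\theta;O_\Lambda|F_0,D)\big].$$
The chain rule bounds the bracket by $I(\theta;D|F_0)$. ■

We now prove Proposition 1.

*Step 1: Side information.* Set $\Lambda=n^{1/3}L^{2/3}\ge n$. For each segment, draw an observation of its unit vector as in Lemma 1, with independent $\lambda$ and $g$. Call the collection $\mathbf O$. It is used only in the analysis. By (6), $I(\mathbf X;\mathbf O)\le K\Lambda/(2L)\le K\epsilon$. Hence,
$$I(\mathbf X;\mathcal H_B)\le K\epsilon+\sum_bI(\mathbf X;U_b,W_{bn}|\mathcal H_{b-1},\mathbf O). \tag{16}$$

Fix $b$, and drop it from $\theta,p,A,\mathbf r,D,U$. Write $W=W_{bn}$ and $F=(\mathcal H_{b-1},\mathbf O)$. Define
$$\mu=\mathbb E[\theta|F],\quad \mu^+=\mathbb E[\theta|F,D],\quad \mathcal E=1-\|\mu\|^2,\quad \mathcal E^+=1-\|\mu^+\|^2 .$$
Let $\Sigma$ and $\Sigma^+$ be the corresponding conditional covariances. Their traces are $\mathcal E$ and $\mathcal E^+$.

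The rows and noises of the block are independent of $(\mathbf X,F)$. The Gaussian maximum entropy bound, applied to $y_i-a_i^{\mathsf T}\mu$, gives
$$I(\mathbf X;D|F)\le\frac12\sum_i\mathbb E\log\Big(1+\frac{\mathbb E[\|x_i-\mu\|^2|F]}{\sigma^2}\Big)\le\frac n2\mathbb E\log\Big(1+\frac{\mathcal E}{\sigma^2}\Big)+Cn\epsilon_b . \tag{17}$$
Let $F_0$ be $F$ without the side observation of the current segment. The same bound without centering gives $I(\theta;D|F_0)\le Cn(1+\delta_b^2)$. Lemma 1 now yields
$$\mathbb E\|\Sigma\|_F^2\le\frac1\Lambda,\qquad \mathbb E\|\Sigma^+\|_F^2\le\frac1\Lambda,\qquad \big(\mathbb E\|\mu^+-\mu\|^2\big)^{1/2}\le C\epsilon_b . \tag{18}$$

*Step 2: The information that is lost.* Put $U^*=(\mathbf r,A^{\mathsf T}\mathbf r)$. Given $F$, it determines $U$, and $(U^*,W)$ is a function of $D$. Since $\theta$ is a function of $\mathbf X$,
$$I(\mathbf X;U,W|F)\le I(\mathbf X;D|F)-I(\theta;D|F,U^*,W). \tag{19}$$
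We bound the last term from below.

Choose an orthogonal matrix, depending only on $\mathbf r$, whose first row is $\mathbf r^{\mathsf T}/\|\mathbf r\|$. Multiply $A$ by it on the left, and let $A'$ consist of the last $n-1$ rows of the product.

Draw $\Theta=(\theta^1,\dots,\theta^n)$ independently from the law of $\theta$ given $(F,D)$. These replicas are conditionally independent given $(F,D)$, so their information about $D$ is subadditive. As $W$ has at most $2^M$ values,
$$nI(\theta;D|F,U^*,W)\ge I(\Theta;D|F,U^*,W)\ge I(\Theta;A'|F,U^*)-M. \tag{20}$$

Let $\mathsf G$ be the standard Gaussian law on $(n-1)\times N$ matrices. Convexity, the chain rule and rotation invariance give
$$\mathbb E\,\mathrm{KL}(P_{A'|F,U^*}\|\mathsf G)\le\mathbb E\,\mathrm{KL}(P_{A'|\mathbf X,F,U^*}\|\mathsf G)\le I(A;\mathbf r|\mathbf X,F).$$
The right side equals $\frac12\sum_i\mathbb E\log(1+\|x_i-p\|^2/\sigma^2)$, which is at most $Cn(1+\delta_b^2)$. Consequently,
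$$I(\Theta;A'|F,U^*)\ge\mathbb E\,\mathrm{KL}(P_{A'|\Theta,F,U^*}\|\mathsf G)-Cn(1+\delta_b^2). \tag{21}$$

Let $\bar\theta$ be the average of the replicas, and set
$$H=\sum_l(\theta^l-\bar\theta)(\theta^l-\bar\theta)^{\mathsf T}.$$
This matrix depends only on $\Theta$. Apply (5) with $f=-\mathrm{Tr}(A'HA'^{\mathsf T})/(2\sigma^2)$. Since $\mathrm{Tr}(A'HA'^{\mathsf T})\le\mathrm{Tr}(AHA^{\mathsf T})$,
$$\mathbb E\,\mathrm{KL}(P_{A'|\Theta,F,U^*}\|\mathsf G)\ge\frac{n-1}2\mathbb E\log\det\Big(I+\frac H{\sigma^2}\Big)-\frac{\mathbb E\,\mathrm{Tr}(AHA^{\mathsf T})}{2\sigma^2}. \tag{22}$$

*Step 3: The trace.* We have $\mathbb E[H|F,D]=(n-1)\Sigma^+$. Hence, the expected trace equals $(n-1)\sum_i\mathrm{mmse}(a_i^{\mathsf T}\theta|F,D)$.

Estimate $a_i^{\mathsf T}\theta$ by $a_i^{\mathsf T}\mu+t(y_i-a_i^{\mathsf T}\mu)$, with $t=\psi(\mathcal E)$. The mean square error is
$$\mathbb E\big[\|(1-t)(\theta-\mu)-t(x_i-\theta)\|^2+t^2\sigma^2\big].$$
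Since $(1-t)^2\mathcal E+t^2\sigma^2=\sigma^2\psi(\mathcal E)$, we obtain
$$\mathbb E\,\mathrm{Tr}(AHA^{\mathsf T})\le n^2\big(\sigma^2\mathbb E\psi(\mathcal E)+C\epsilon_b\big). \tag{23}$$

*Step 4: The determinant.* Let $\Gamma$ be the Gram matrix of the vectors $\theta^l-\mu^+$. Given $(F,D)$, each off-diagonal entry has second moment $\|\Sigma^+\|_F^2$. As the replicas are unit vectors,
$$\Gamma_{ll}-\mathcal E^+=-2\langle\mu^+,\theta^l-\mu^+\rangle,$$
whose conditional second moment is at most $4\|\Sigma^+\|_F$. By (18),
$$\mathbb E\|\Gamma-\mathcal E^+I\|_F^2\le n^2/\Lambda+4n/\sqrt\Lambda\le Cn\epsilon_b^2 .$$

The nonzero eigenvalues of $H$ are those of the compression of $\Gamma$ to the orthogonal complement of the all-ones vector. Compression does not increase the Frobenius norm, and $\log(1+u/\sigma^2)$ is $\sigma^{-2}$-Lipschitz for $u\ge0$. Therefore,
$$\log\det(I+H/\sigma^2)\ge(n-1)\log(1+\mathcal E^+/\sigma^2)-\sigma^{-2}\sqrt n\,\|\Gamma-\mathcal E^+I\|_F .$$
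Using $|\mathcal E^+-\mathcal E|\le2\|\mu^+-\mu\|$ and (18), we get
$$\mathbb E\log\det(I+H/\sigma^2)\ge n\,\mathbb E\log(1+\mathcal E/\sigma^2)-Cn\epsilon_b. \tag{24}$$

Combining (20)–(24) gives
$$I(\theta;D|F,U^*,W)\ge\frac n2\mathbb E\big[\log(1+\mathcal E/\sigma^2)-\psi(\mathcal E)\big]-Cn\epsilon_b .$$
When this bound and (17) are substituted in (19), the logarithms cancel:
$$I(\mathbf X;U,W|F)\le\frac n2\mathbb E\psi(\mathcal E)+Cn\epsilon_b . \tag{25}$$

*Step 5: Comparison with the prediction.* Since $\|\theta\|=1$,
$$\|\theta-p\|^2=\mathcal E+\|\mu-p\|^2-2\langle p,\theta-\mu\rangle .$$
By (18), $\mathbb E|\langle p,\theta-\mu\rangle|\le\Lambda^{-1/4}$. The function $\psi$ is Lipschitz, and its derivative is bounded away from zero on $[0,5]$. Hence,
$$\mathbb E\psi(\mathcal E)+c\,\mathbb E\|\mu-p\|^2\le\mathbb E\psi(\|\theta-p\|^2)+C\epsilon_b .$$
Also, by orthogonality and (18),
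$$R_b\le\mathbb E\|\theta-p\|^2-\mathbb E\|\theta-\mu^+\|^2\le\mathbb E\|\mu-p\|^2+C\epsilon_b .$$
Insert these two bounds in (25), and sum over the blocks in (16). ■

## Appendix B: Proof of Proposition 2

**Lemma 2.** *Consider a block whose prediction $p$ depends only on earlier data. Let $\bar x$ be the block average of the $x_i$, and let $v_i=\sigma^2+\|x_i-p\|^2$. Then*
$$z=\bar x+\sqrt{\hat v/n}\;g+\zeta,\qquad \mathbb E\|\zeta\|^2\le3n^{-2}\sum_i\mathbb Ev_i,$$
*where $g\sim\mathcal N(0,I_N)$ is independent of the collection formed by $\mathbf X$, the earlier data and $\mathbf r$.*

*Proof:* Condition on $\mathbf X$ and the earlier data, and put $e_i=x_i-p$. The residuals $r_i\sim\mathcal N(0,v_i)$ are independent. Gaussian conditioning gives
$$a_i=r_ie_i/v_i+\Omega_i^{1/2}g_i,\qquad \Omega_i=I-e_ie_i^{\mathsf T}/v_i, \tag{26}$$
where the $g_i$ are i.i.d. standard Gaussian vectors independent of $\mathbf r$. Take $g=\sum_ir_ig_i/\|\mathbf r\|$. Then
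$$\zeta=\frac1n\sum_i\Big(\frac{r_i^2}{v_i}-1\Big)e_i-\frac1n\sum_ir_i(I-\Omega_i^{1/2})g_i .$$
All the summands are centered and mutually uncorrelated. Each matrix $I-\Omega_i^{1/2}$ has rank and norm at most one. The bound follows. ■

We now prove Proposition 2. Fix a block, and put
$$e=\theta-p,\qquad p^+=\mathbb E[\theta|U_{\le b}],\qquad u_0=\sqrt{\hat v/n}\,g .$$
By Lemma 2,
$$z-p=e+u_0+\zeta',\qquad \mathbb E\|\zeta'\|\le C\epsilon_b .$$

Let $F=(U_{<b},\hat v)$, and let $\pi$ be the law of $\theta$ given $F$. Set $\eta=n/\hat v$ if $\hat v\ge\sigma^2/2$, and $\eta=0$ otherwise. Define
$$\Phi(u)=\log\int\exp\Big(\eta\langle u,\theta'-p\rangle-\frac\eta2\|\theta'-p\|^2\Big)\pi(d\theta').$$
Applying (5) to the law of $\theta$ given $(F,z)$, with reference law $\pi$, gives
$$I(\theta;z|F)\ge\mathbb E\Big[\eta\langle z-p,e\rangle-\frac\eta2\|e\|^2-\Phi(z-p)\Big].$$
The term containing $g$ has mean zero, and $\eta\le Cn$. Thus,
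$$I(\theta;z|F)\ge\tfrac12\mathbb E[\eta\|e\|^2]-\mathbb E\Phi(z-p)-Cn\epsilon_b . \tag{27}$$

We have $\mathbb E[e^{\Phi(u_0)}|F]=1$, so $\mathbb E\Phi(u_0)\le0$. Since $\Phi$ is convex,
$$\Phi(z-p)\le\Phi(u_0)+\langle\nabla\Phi(z-p),e+\zeta'\rangle .$$
The gradient is a function of $U_{\le b}$, and its norm is at most $2\eta$. As $\mathbb E[e|U_{\le b}]=p^+-p$,
$$\mathbb E\Phi(z-p)\le Cn\big(\mathbb E\|p^+-p\|+\epsilon_b\big). \tag{28}$$

Next, let $v=\sigma^2+\|e\|^2$, and write $r_i=(a_i^{\mathsf T}e+w_i)+a_i^{\mathsf T}(x_i-\theta)$. The first terms are conditionally i.i.d. $\mathcal N(0,v)$, with $v\le\sigma^2+4$. The Cauchy–Schwarz inequality gives $\mathbb E|\hat v-v|\le C\epsilon_b$. Moreover, $|\eta/n-1/v|\le C|\hat v-v|$. Therefore, (27) and (28) imply
$$I(\mathbf X;U_b|U_{<b})\ge\frac n2\mathbb E\psi(\|e\|^2)-Cn\big(\mathbb E\|p^+-p\|+\epsilon_b\big).$$

Within a segment, the vectors $p^+-p$ are successive increments of a martingale in the unit ball. Their second moments sum to at most one. The average of $\mathbb E\|p^+-p\|$ is thus at most $\sqrt{n/L}\le\epsilon$. Summing over the blocks completes the proof. ■

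## Appendix C: Proof of Theorem 2

In this appendix, constants may also depend on $T$, the law of $X$ and a bound on the loss. Truncating $V$ changes the square root of every squared-error risk by at most the $L^2$ norm of the removed part. We may therefore assume that $V$, the estimates and the loss are bounded.

Let $X^h$ equal $\bar X_b$ on $I_b$. By (A),
$$\omega_h:=\int_0^T\mathbb E(X-X^h)^2d\tau\to0\quad\text{as }B\to\infty .$$

**Lemma 3.** *Equation (13) has a unique solution. As $B\to\infty$, the Bayes risk $\mathcal R_B$ of estimating $V$ from $Z_{\le B}$ tends to $\mathcal R(T)$, and*
$$I(X;Z_{\le B})\ge\frac h2\sum_b\psi(\mathcal E_b)-o(1). \tag{29}$$

*Proof:* For a measurable profile $\eta:[0,T]\to[0,\sigma^{-2}]$, consider the channel $dY=\sqrt\eta\,Xd\tau+d\mathsf B$. Let $\mathcal M_\eta(\tau)$ be its causal mean square error.

Replacing $X$ by $X^h$ in the drift changes the joint law of $(V,X,Y)$ by at most $\omega_h/(2\sigma^2)$ in relative entropy. By Pinsker's inequality and the bounded fourth moments, the Bayes risk and $\mathcal M_\eta(\tau)$ change by $o(1)$, uniformly in $\eta$ and $\tau$.

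After this replacement, the observation up to time $\tau$ is equivalent to scalar Gaussian observations of the $\bar X_b$, with signal-to-noise ratios $\int_{I_b\cap[0,\tau]}\eta$. By (7), the error is Lipschitz in each ratio, with constant $\sup_\tau\mathbb EX(\tau)^4$. Letting $h\to0$ gives
$$|\mathcal M_\eta(\tau)-\mathcal M_{\eta'}(\tau)|\le C\int_0^\tau|\eta-\eta'| . \tag{30}$$
Picard iteration now shows that $\mathcal E=\mathcal M_{1/(\sigma^2+\mathcal E)}$ has a unique solution. Let $\eta=1/(\sigma^2+\mathcal E)$.

Let $\mathcal E^h$ equal $\mathcal E_b$ on $I_b$, and put $\eta^h=1/(\sigma^2+\mathcal E^h)$. From (10),
$$\mathcal E_b=\mathrm{mmse}(\bar X_b|Z_{<b})+\frac1h\int_{I_b}\mathbb E(X-X^h)^2d\tau . \tag{31}$$
To pass from $\mathcal M_{\eta^h}(\tau)$ to $\mathrm{mmse}(\bar X_b|Z_{<b})$ for $\tau\in I_b$, replace $X$ by $X^h$ in the drift and in the target, and discard the observation on $I_b$. The last operation costs $O(h)$ by (7). Hence, $\|\mathcal E^h-\mathcal M_{\eta^h}\|_{L^1}\to0$. Gronwall's inequality and (30) give $\|\eta^h-\eta\|_{L^1}\to0$.

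Each of these two channels is equivalent to the channel with profile $\min(\eta,\eta^h)$, together with an extra observation carrying at most $\frac12\|\eta^h-\eta\|_{L^1}$ nats. Pinsker's inequality then gives $\mathcal R_B\to\mathcal R(T)$.

Finally, (6) and (7) give
$$I(X;Z_b|Z_{<b})\ge\frac{h\,\mathrm{mmse}(\bar X_b|Z_{<b})}{2(\sigma^2+\mathcal E_b)}-Ch^2 .$$
Summing and using (31) proves (29). ■

We now prove Theorem 2. Fix a large perfect square $B$. For (a), take $n=\lceil K/B\rceil$ and let the competitor idle after time $K$. For (b), take $n=\lfloor K/B\rfloor$. In both cases, use the horizon $nB$ and $L=n\sqrt B$. By (4) and (A), $\limsup_N\delta\to0$ as $B\to\infty$.

Run the separable scheme with $O(\log N)$ bits per stored number, chosen so that clipping and rounding perturb each $z_b$ and $p_b$ by $o(1)$ in mean square. Append its state to that of the competitor. The total memory remains $o(N^2)$.

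*Step 1: The scalar posterior.* Let $q(\cdot|z)$ be the law of $(V,X)$ given $Z_{\le B}=z$. Its log-density with respect to the prior is
$$\iota(X,z)=-\varphi(X,z)-\log\mathbb Ee^{-\varphi(X,z)},\qquad \varphi(X,z)=\sum_b\frac{h(z_b-\bar X_b)^2}{2(\sigma^2+\mathcal E_b)} .$$
By Jensen's inequality, $0\le-\log\mathbb Ee^{-\varphi}\le\mathbb E\varphi$. Thus, $\iota$ is continuous and has at most quadratic growth in $(\bar X_{\le B},z)$. The relative entropy of the posterior with respect to the prior is $O(1+\|z\|^2)$.

The same statements hold for a partial sequence of observations. Applying (5) to $c_0\bar X_b^2$ shows that $f_b$ has at most linear growth. Dominated convergence shows that $f_b$ is continuous and that $q(\cdot|z)$ is continuous in total variation.

*Step 2: Coupling.* Using the vectors $g_b$ of Lemma 2, define
$$Z_{b,j}=\bar X_{b,j}+\sqrt{(\sigma^2+\mathcal E_b)/h}\;g_b[j].$$
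Across $j$, these are i.i.d. copies of the model (10). We claim that, for an independent uniform index $j$,
$$\sqrt Nz_b[j]-Z_{b,j}\to0\quad\text{in }L^2 . \tag{32}$$

Suppose this holds for the earlier blocks. By Step 1, $p_b$ differs from $(N^{-1/2}f_b(Z_{<b,j}))_j$ by $o(1)$ in mean square. The rescaling has no limiting effect, because $\mathbb Ef_b^2\le1$. The law of large numbers over the coordinates gives
$$\frac1n\sum_{i\text{ in block }b}\|x_i-p_b\|^2\to\mathcal E_b\quad\text{in }L^1 . \tag{33}$$
The residuals are conditionally independent and have bounded fourth moments, so $\hat v_b\to\sigma^2+\mathcal E_b$ in $L^1$. The block average of $X_j(\tau_i)$ converges to $\bar X_{b,j}$ in $L^2$. Lemma 2 now proves (32) for block $b$.

By (32) and the quadratic growth of $\iota$,
$$\mathbb E\,\iota(X_j,\sqrt Nz_{\le B}[j])\to I(X;Z_{\le B}). \tag{34}$$

*Step 3: The true posterior.* Let $\mathbf X^*=(V_j,X_j)_{j\le N}$. The data depend on it only through $\mathbf X$. Proposition 1, concavity of $\psi$ and (33) give
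$$\limsup_N\frac1NI(\mathbf X^*;\mathcal H_B)\le\frac h2\sum_b\psi(\mathcal E_b)+o_B(1),$$
where $o_B(1)\to0$ as $B\to\infty$.

Put $q_j=q(\cdot|\sqrt Nz_{\le B}[j])$. Relative entropy with respect to a product measure dominates the sum of the marginal relative entropies. Hence,
$$\sum_j\mathbb E\,\mathrm{KL}(P_{V_j,X_j|\mathcal H_B}\|q_j)\le I(\mathbf X^*;\mathcal H_B)-\sum_j\mathbb E\,\iota(X_j,\sqrt Nz_{\le B}[j]).$$
By (29) and (34), the right side is at most $N(o_B(1)+o(1))$.

By Pinsker's inequality, the risk of any $\mathcal H_B$-measurable estimates differs by at most $o_B(1)+o(1)$ from their risk computed under the $q_j$. The latter is minimized by the scalar Bayes rule. Its minimum converges to $\mathcal R_B$, by (32) and the continuity of $q$. Letting $B\to\infty$ and using Lemma 3 proves both parts. ■

## Appendix D: Proofs for Section V

### Proof of Corollary 2

Since $X$ is constant, $Y_{[0,\tau]}$ is equivalent to a scalar Gaussian observation with signal-to-noise ratio $\gamma(\tau)$, where
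$$\gamma'=\frac1{\sigma^2+\mathsf m(\gamma)},\qquad\gamma(0)=0 .$$
Integrating and using (6) gives (14).

For the second claim, store all the data and run approximate message passing with the scalar conditional means as denoisers. These are Lipschitz for the Bernoulli–Gaussian prior. By [20, Theorem 1], the error after $t$ iterations converges almost surely to $\mathsf m(\gamma_t)$, where $\gamma_0=0$ and $\gamma_{t+1}=T/(\sigma^2+\mathsf m(\gamma_t))$. Projecting the output onto the unit ball gives convergence in expectation. For fixed $t$, storing $O(\log N)$ bits per entry does not change the limit.

The sequence $\gamma_t$ increases to a fixed point $\gamma_\infty>0$. Since $\mathsf m$ is strictly decreasing,
$$T=\sigma^2\gamma_\infty+\gamma_\infty\mathsf m(\gamma_\infty)<\sigma^2\gamma_\infty+2\,\mathsf I(\gamma_\infty).$$
Thus, $\gamma_\infty$ exceeds the solution $\gamma$ of (14), and $\mathsf m(\gamma_t)<\mathsf m(\gamma)$ for some finite $t$. ■

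### Proof of Corollary 3

Let $p_0=s/N$. Here $X=\beta\xi/\sqrt{p_0}$, where $\xi$ is the Ornstein–Uhlenbeck process with covariance $e^{-a|\tau|}$. Let $\hat\xi$ and $P$ be the Kalman–Bucy estimate and error variance computed under $\beta=1$. Let $\pi=\mathbb E[\beta|Y_{[0,\tau]}]$. Then
$$P'=2a(1-P)-\frac{P^2}{p_0(\sigma^2+\mathcal E)},\qquad \mathcal E=P+\frac1{p_0}\mathbb E[\beta(1-\pi)\hat\xi^2].$$

The variable $\int_l^{l+1}\sqrt{\sigma^2+\mathcal E}\,dY$ equals $\int_l^{l+1}X\,d\tau$ plus independent Gaussian noise of known bounded variance. The average over $l$ of its square, less the noise variance, converges to a positive multiple of $\beta$. Hence, $\pi\to\beta$ almost surely. Since $\mathbb E[\beta\hat\xi^4]\le3$, it follows that $\mathcal E-P\to0$. Therefore,
$$P'=2a(1-P)-\frac{P^2}{p_0(\sigma^2+P)}+o(1).$$
The main term is strictly decreasing in $P$ and vanishes at the root of (15). So $P$ and $\mathcal E$ converge to that root. ■

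### Proof of Theorem 3

Take $p_b=0$ and $1+\sqrt M\ll n\ll L\ll s$. Extend the horizon to a multiple of $L$, with the competitor idle after time $km$. As in Corollary 1, $\epsilon\to0$.

For the $l$th vector $x^{(l)}$, stack the blocks that lie entirely within its $m$ measurements into $(A,\mathbf y)$. This uses at least $m-2n$ rows. The vector $u_l=A^{\mathsf T}\mathbf y/\|\mathbf y\|$ is a function of the $U_b$. For part (b), use all $m$ rows. By (26) and $\mathbb E(\|x^{(l)}\|^2-1)^2\le3/s$,
$$u_l=\sqrt{\gamma s}\,x^{(l)}+g_l+\zeta_l . \tag{35}$$
Here the $g_l$ are i.i.d. standard Gaussian vectors independent of the signal, $\zeta_l$ is supported on $S$, and $\mathbb E\|\zeta_l\|^2=o(s)$ uniformly in $l$.

Let $\mathsf R=(\rho^{|l-l'|})_{l,l'\le k}$. Let $\ell_j$ be the log-likelihood ratio of $\mathcal N(0,I+\gamma\mathsf R)$ to $\mathcal N(0,I)$, evaluated at $(u_l[j])_{l\le k}$. A scalar Kalman filter computes it recursively.

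Given $j\notin S$, we have $\mathbb Ee^{\ell_j}=1$. Given $j\in S$ and with the $\zeta_l$ removed, $\ell_j$ has variance $O(k)$ and mean
$$\tfrac12\big(k\gamma-\log\det(I+\gamma\mathsf R)\big)=kJ(\rho)+o(k).$$
The equality follows from Szegő's limit formula:
$$\frac1k\log\det(I+\gamma\mathsf R)\to\frac1{2\pi}\int_0^{2\pi}\log\Big(1+\frac{\gamma(1-\rho^2)}{1+\rho^2-2\rho\cos t}\Big)dt=\log\omega .$$
The quadratic form in $\ell_j$ has bounded operator norm. Restoring the $\zeta_l$ and using the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_{j\in S}|\ell_j-kJ(\rho)|=o(ks). \tag{36}$$
Put $\mathsf h=\log(N/s)$.

*Part (b).* Select the indices with $\ell_j>(kJ(\rho)+\mathsf h)/2$. Markov's inequality gives $o(s)$ false selections in expectation, and (36) gives $o(s)$ misses.

*Part (a).* Let $Q$ be the product posterior of the signal computed from (35) as if every $\zeta_l$ were zero. Its log-density with respect to the prior, evaluated at the true signal, is
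$$\sum_l\Big(\sqrt{\gamma s}\,\langle u_l,x^{(l)}\rangle-\frac{\gamma s}2\|x^{(l)}\|^2\Big)-\sum_j\log\Big(1-\frac sN+\frac sNe^{\ell_j}\Big).$$
The first sum has mean $k\gamma s/2+o(ks)$. In the second sum, the inactive terms have nonpositive mean by Jensen's inequality. Each active term is at most $\log2+(\ell_j-\mathsf h)_+$. By (36) and $\kappa J(\rho)<1$, these bounds have total mean $o(ks)$.

On the other hand, Proposition 1 gives
$$I(\mathbf X;\mathcal H_B)\le\tfrac12km\,\psi(1)+o(ks)=k\gamma s/2+o(ks).$$
Subtracting, we obtain $\mathbb E\,\mathrm{KL}(P_{\mathbf X|\mathcal H_B}\|Q)=o(ks)$.

Let $t=(1-\kappa J(\rho))/3$ and $\mathcal C=\{j:\ell_j\le(1-2t)\mathsf h\}$. By (36), $\mathbb E|S\setminus\mathcal C|=o(s)$. Under $Q$, the indices in $\mathcal C$ are active independently, each with probability at most $2e^{-2t\mathsf h}$. Applying (5) conditionally on $\mathcal H_B$ gives
$$t\mathsf h\,\mathbb E|\hat S\cap S\cap\mathcal C|\le o(ks)+2e^{-t\mathsf h}\,\mathbb E|\hat S| .$$
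Since $k=O(\mathsf h)$, part (a) follows.

*Monotonicity.* The integral formula and Jensen's inequality give $1<\omega\le1+\gamma$. Differentiating the equation for $\omega$ with respect to $\rho^2$ gives
$$\Big(1-\frac{\rho^2}{\omega^2}\Big)\frac{d\omega}{d\rho^2}=1-\gamma-\frac1\omega<0 .$$
Thus, $J$ is strictly increasing. The endpoint values follow from $\omega=1+\gamma$ at $\rho=0$ and $\omega\to1$ as $\rho\to1$. ■

## References

[1] G. Joseph and C. R. Murthy, "A noniterative online Bayesian algorithm for the recovery of temporally correlated sparse vectors," *IEEE Trans. Signal Process.*, vol. 65, no. 20, pp. 5510–5525, 2017.

[2] N. Vaswani and J. Zhan, "Recursive recovery of sparse signal sequences from compressive measurements: A review," *IEEE Trans. Signal Process.*, vol. 64, no. 13, 2016.

[3] J. Ziniel and P. Schniter, "Dynamic compressive sensing of time-varying signals via approximate message passing," *IEEE Trans. Signal Process.*, vol. 61, no. 21, 2013.

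[4] M. Opper, "A Bayesian approach to on-line learning," in *On-line Learning in Neural Networks*. Cambridge University Press, 1998.

[5] P. V. Rossi, Y. Kabashima, and J. Inoue, "Bayesian online compressed sensing," *Phys. Rev. E*, vol. 94, 022137, 2016.

[6] A. Manoel, F. Krzakala, E. W. Tramel, and L. Zdeborová, "Streaming Bayesian inference: Theoretical limits and mini-batch approximate message-passing," in *Proc. Allerton*, 2017.

[7] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[8] J. Steinhardt and J. Duchi, "Minimax rates for memory-bounded sparse linear regression," in *Proc. COLT*, 2015.

[9] R. Raz, "A time-space lower bound for a large class of learning problems," in *Proc. FOCS*, 2017.

[10] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," in *Proc. STOC*, 2019.

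[11] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, github.com/openai/math, Sep. 2026.

[12] OpenAI, "Posterior replicas and conditional information in Gaussian regression," preprint, github.com/openai/math, Sep. 2026.

[13] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan, "A unified approach to memory-sample tradeoffs for detecting planted structures," arXiv:2603.00770.

[14] "Memory-sample tradeoffs in high-dimensional statistics," arXiv:2612.42591.

[15] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[16] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 8, 2009.

[17] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, vol. 176, 2020.

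[18] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, vol. 68, no. 11, 2022.

[19] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, vol. 60, no. 2, 2014.

[20] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

[21] L. Ramesh, C. R. Murthy, and H. Tyagi, "Sample-measurement tradeoff in support recovery under a subgaussian prior," arXiv:1912.11247.
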